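# The Joint Value of Local Updating and Gradient Compression: Near-Tight Bounds for High-Dimensional Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In asynchronous federated learning, each device session evaluates $k$ stochastic gradients and uploads $\delta$ bits per model parameter. We determine, up to factors polylogarithmic in the dimension, how many sessions are needed to give the server a point with $|\nabla F|^2\le\varepsilon$. We assume IID data, an $L$-smooth loss with initial gap $\Delta$, gradient variance $\sigma^2$, free downloads and shared randomness. With $T=L\Delta/\varepsilon$, we also assume a polynomially large dimension, $T$ at least polylogarithmic in the dimension, and $\delta\le 1/(4\log_2T)$. The answer is $T/(\delta v)$, where $v=\min\{k,m,\sqrt m,T\}$ and $m=k\varepsilon/\sigma^2$. Thus local updates keep helping after minibatching has saturated, but in the noisy regime they are worth only their square root. The lower bound holds for all randomized interactive protocols and all encoders. The upper bound is attained by FedRetrace, in which devices retrace a common trajectory from short hints and then split its upload. Its encoding and decoding time is not charged. With $C\log T$ bits per parameter, the square-root loss disappears.

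## 1 Introduction

Asynchronous federated learning (AFL) trains a model on devices whose uplinks are often much slower than their processors. A device can compensate by computing more before it uploads, or by uploading less. The two choices interact, because local progress is useful only if it survives compression.

Local updating [5] and gradient compression [6] have been studied separately and in combination [7,8]. Song et al. [1] proposed FedLuck, which selects both parameters by minimizing a *key convergence factor* taken from an upper bound. Shadowheart SGD [2] combines local minibatches with unbiased compression. It is time-optimal among centralized methods for the compressor class considered there. Later work treats downloads as well [3,9].

These results leave open what local updates are intrinsically worth under compression. The lower bounds in [2,3,4] choose the compressor for the algorithm. Bounds for arbitrary encoders are known for estimation and quadratic problems [10,11,12], where all devices aim at one prescribed answer. A nonconvex loss can have many stationary points. If each device can upload only part of a model, several devices must first reach the *same* model, although their gradient noise is independent.

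We therefore ask: **If each session evaluates $k$ gradients and uploads $\delta$ bits per parameter, how many sessions does the best protocol need?** Our contributions, under the assumptions of Theorem 1, are as follows.

- We determine this number up to polylogarithmic factors. Its dependence on $k$ has a linear regime, a square-root regime and a saturated regime.
- We propose FedRetrace, which attains the bound. It improves on the guarantee of compressed minibatch SGD by a factor of up to $\tilde\Theta(T)$.
- We prove the lower bound for all protocols. It uses a new hard function on which reaching a common stationary point is more expensive than reaching one alone.

Several tools come from earlier work. Using gradient estimates as side information follows [13,14], and our hints use Poisson matching [15], which is related to [16]. The lower bound borrows hidden paths from [17], randomly erased gradients from [18], tree-structured certificates from [19], and the idea of hidden coordinates from generic-group arguments [20]. Its last step is a form of agreement distillation [21].

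## 2 Preliminaries and Problem Formulation

### 2.1 Federated Learning

A parameter server and a pool of devices minimize $F:\mathbb R^d\to\mathbb R$ from $\mathbf w^0=0$. Data are IID, so all devices have the same stochastic gradient oracle, with independent noise in every call. The server has no oracle. It must output $\hat{\mathbf w}$ such that $|\nabla F(\hat{\mathbf w})|^2\le\varepsilon$ with probability at least $2/3$.

The norm $|\cdot|$ is Euclidean, and $C,c>0$ are absolute constants. We write $\Lambda=\log_2d$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$.

### 2.2 AFL with Computation and Upload Budgets

A *session* makes at most $k$ adaptive oracle queries and uploads at most $\delta d$ bits. If a gradient takes time $\alpha$ and uploading $d$ bits takes time $\beta$, a full session costs $k\alpha+\delta\beta$, as in [1]. Our $\delta$ counts bits, whereas the rate in [1] counts retained coordinates.

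A protocol proceeds in turns. The transcript and the shared randomness select a session, which may make queries and then appends one bit to the transcript. Everyone can read the transcript for free. Sessions may interleave arbitrarily, and computation other than oracle calls is free.

Different sessions share no private memory. A device that keeps private state between activations counts as one session with the combined budgets.

Let $N^*(k,\delta)$ be the least number of sessions with which some protocol succeeds on every instance satisfying Assumptions 1–3 below.

## 3 The Joint Value of Local Updating and Gradient Compression

### 3.1 Illustrative Examples

Suppose first that gradients are exact. Many devices can run the same $k$ descent steps and upload different pieces of the result. Then $\tilde O(1/\delta)$ sessions deliver $k$ steps.

With noise, the trajectories can separate, and the pieces need not fit together. Let $m=k\varepsilon/\sigma^2$. A device that spreads its samples over $K$ steps estimates each gradient with squared error about $\varepsilon K/m$. We will show that about $dK/m$ bits keep one step synchronized. Delivering $K$ steps therefore costs about
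$$dK^2/m+d$$
bits. The cost per step is smallest at $K=\sqrt m$. Our main theorem says that no protocol improves on this balance by more than logarithmic factors.

### 3.2 Theoretical Analysis and the FedRetrace Framework

**Assumption 1.** (Smoothness.) $\nabla F$ is $L$-Lipschitz.

**Assumption 2.** (Bounded gap.) $F(0)-\inf F\le\Delta$.

**Assumption 3.** (Bounded variance.) An oracle answer $\mathbf g$ at $\mathbf w$ satisfies $\mathbb E\mathbf g=\nabla F(\mathbf w)$ and $\mathbb E|\mathbf g-\nabla F(\mathbf w)|^2\le\sigma^2$.

Define
$$T=\frac{L\Delta}{\varepsilon},\qquad m=\frac{k\varepsilon}{\sigma^2},\qquad v=v(k)=\min\{k,\ m,\ \sqrt m,\ T\},$$
with $m=\infty$ if $\sigma=0$.

**Theorem 1.** *There is an absolute constant $C_0$ such that, if*
$$d\ge C_0,\qquad T\ge\Lambda^{C_0},\qquad \delta\le\frac1{4\log_2T},\qquad d\ge\Lambda^{C_0}\frac{kT}{\delta v},\tag{1}$$
*then*
$$\Lambda^{-C_0}\frac{T}{\delta v}\ \le\ N^*(k,\delta)\ \le\ \Lambda^{C_0}\frac{T}{\delta v}.$$
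*The upper bound uses one download and one upload per session.*

For $\sigma^2\ge\varepsilon$, the three regimes are as follows.

| Local queries | Sessions, up to logarithms |
|---|---|
| $k\le\sigma^2/\varepsilon$ | $T\sigma^2/(\varepsilon k\delta)$ |
| $\sigma^2/\varepsilon\le k\le T^2\sigma^2/\varepsilon$ | $T\sigma/(\delta\sqrt{k\varepsilon})$ |
| $k\ge T^2\sigma^2/\varepsilon$ | $1/\delta$ |

Some restriction on $\delta$ is necessary.

**Proposition 1.** *If $d\ge C$, $T\le d$, $\min\{k,m,T\}\ge C\Lambda$ and $\delta\ge C\log T$, then $N^*=O(\Lambda T/\min\{k,m,T\})$.*

For example, take $\sigma^2=\varepsilon$, $k=T$ and $d=T^3$. Then $\tilde O(1)$ sessions suffice with $C\log T$ bits per parameter. With $1/(4\log_2T)$ bits per parameter, $\tilde\Theta(\sqrt T)$ sessions are needed.

**Corollary 1.** *Under (1), the least total time of full sessions is $\tilde\Theta(T\phi^*)$, where the key convergence factor is*
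$$\phi^*(k,\delta)=\frac{k\alpha+\delta\beta}{\delta\,v(k)}.$$
*For fixed $\delta$, this expression is minimized over real $k>0$, within a factor of two, by $k_0=\min\{\delta\beta/\alpha,\ \max(T,T^2\sigma^2/\varepsilon)\}$.*

*Proof.* The first claim is Theorem 1. The function $v$ is nondecreasing, $v(k)/k$ is nonincreasing, and $v=T$ from $\max(T,T^2\sigma^2/\varepsilon)$ on. Hence $\phi^*(k,\delta)\ge\beta/v(k_0)$ for all $k$, while $\phi^*(k_0,\delta)\le2\beta/v(k_0)$. ∎

**Algorithm 1 (FedRetrace, one phase of $K$ steps).**

1. The server holds a checkpoint. Each step is divided into $M=\lceil1/(\delta K)\rceil$ blocks, giving $KM$ hints ordered by step.
2. A *hinting session* downloads the checkpoint and all earlier hints. It retraces the earlier steps using its own gradients, then uploads the next $\lceil\delta K\rceil$ hints.
3. Once all hints exist, each *publishing session* retraces all $K$ steps. It uploads one piece of the rounded displacement and the stopping flag.
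4. The server assembles the pieces and updates the checkpoint.

The same mechanism gives a wall-clock bound when devices stay online.

**Corollary 2.** *Let $d\ge C$, $T\ge2$ and $NT\le d/\Lambda$. Then $N$ identical devices that keep their state and work in parallel can succeed in time*
$$\tilde O\Big(T\alpha\big(1+\tfrac{\sigma^2}{\varepsilon}\big)+T\sqrt{\tfrac{\alpha\beta\sigma^2}{N\varepsilon}}+\tfrac\beta N\Big).$$

The guarantee of Shadowheart SGD contains $T\beta/N$. Corollary 2 pays $\beta/N$ once, which is an improvement when $\beta/N\gg\alpha(1+\sigma^2/\varepsilon)$. This is consistent with the lower bound of [2], where devices query only points computed by the server.

## 4 Proof of the Upper Bounds

We use the median-of-means estimator [23]. From $u\ge C\Lambda$ independent unbiased samples of variance at most $\sigma^2$, it has squared error at most $C\Lambda\sigma^2/u$ with probability $1-d^{-5}$.

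**Descent rule.** Given $\mathbf g$ with $|\mathbf g-\nabla F(\mathbf w)|\le\sqrt\varepsilon/8$, stop if $|\mathbf g|\le3\sqrt\varepsilon/4$. Otherwise move a distance $\sqrt\varepsilon/(2L)$ along $-\mathbf g$. By smoothness, such a step decreases $F$ by at least $\varepsilon/(8L)$.

After $K=O(T)$ steps, round the displacement with error at most $\sqrt\varepsilon/(100L\sqrt T)$. This takes $O(d\log T)$ bits. Since $|\nabla F|^2\le2L\Delta$ wherever $F\le F(0)$, rounding raises $F$ by at most $\varepsilon/(16L)$. So there are at most $16T/K+1$ phases, and the rounded stopping point satisfies $|\nabla F|^2\le\varepsilon$.

**Lemma 1.** *Let $M\le d/\Lambda$. Suppose at most $d$ sessions hold estimates of $\nabla F(\mathbf w)$ with error at most $e\le c\sqrt\varepsilon$. There are $M$ hints of $C(de^2/(M\varepsilon)+\Lambda)$ bits, each computed by any one designated session, with the following property. With probability $1-O(d^{-3})$, all sessions decode the same $\mathbf g$, and $|\mathbf g-\nabla F(\mathbf w)|\le\sqrt\varepsilon/8$.*

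*Proof.* Apply a fresh shared random rotation and split the coordinates into $M$ nearly equal blocks. By concentration on the sphere, every block of every error has squared norm at most $Ce^2/M$, except with probability $d^{-3}$.

Fix a block. Let $P_i$ be the Gaussian density centered at session $i$'s estimate, with covariance $\varepsilon I/(400d)$. Take a shared unit-rate Poisson process of points $(U,\tau)$, with $U$ in the block space and $\tau>0$. Give the points independent random labels. Session $i$ ranks the points by increasing $\tau/P_i(U)$.

The designated session, say $0$, sends the label of its first point $(U^*,\tau^*)$. Each other session takes its own first point with that label.

Here $U^*\sim P_0$, and $\tau^*/P_0(U^*)$ is an independent standard exponential variable. Given this point, the others form a Poisson process of intensity at most one. So, given $U^*$, the expected number of points that session $i$ ranks earlier is at most $P_0(U^*)/P_i(U^*)$.

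The logarithm of this ratio is Gaussian, with mean and variance at most $Cde^2/(M\varepsilon)$. It is therefore at most $a=C'(de^2/(M\varepsilon)+\Lambda)$, except with probability $d^{-6}$. Labels of $\lceil2a+6\Lambda\rceil$ bits give decoding error at most $2d^{-6}$ per session and block.

The decoded vector differs from the gradient by a vector of norm at most $Ce$ plus Gaussian noise. The noise has norm at most $\sqrt\varepsilon/16$, except with probability $e^{-cd}$. ∎

**Upper bound in Theorem 1.** Condition (1) gives $\delta d\ge T\Lambda^{C_0}$ and $m\ge1/d$. Let $K=\lfloor c\min\{k/\Lambda,\sqrt{m/\Lambda},T\}\rfloor$.

Suppose $K\ge1$. With $\lfloor k/K\rfloor$ samples per step, $e^2\le Cc^2\varepsilon/K$. The estimates for a step do not depend on that step's shared randomness, so Lemma 1 also covers sessions that arrive later. Since $\lceil\delta K\rceil\le2\delta MK$, a hinting session sends at most $C(c^2\delta d+T\Lambda)\le\delta d$ bits.

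A phase uses $O(1/\delta)$ hinting sessions and $O(\Lambda/\delta)$ publishing sessions. The total is $O(\Lambda^2T/(\delta v))\le d$. A union bound over all estimates and steps gives failure probability $O(d^{-2})$.

Suppose $K=0$, so that $v\le C\Lambda\min\{1,m\}$. A group of $O(\Lambda/\delta)$ sessions uploads one vector, each session supplying a block of its $k$-sample average. This vector is unbiased, with variance at most $\sigma^2/k$. By Chebyshev's inequality, $O(\Lambda)$ bits per coordinate represent it within $\sqrt\varepsilon/d$, except with probability $d^{-5}$. Median-of-means on $O(\Lambda(1+1/m))$ such vectors supports one descent step. The total is again $\tilde O(T/(\delta v))$. ∎

**Proof of Proposition 1.** Each session takes $\lfloor c\min\{k,m,T\}/\Lambda\rfloor$ steps using its own estimates, and uploads the whole rounded displacement. ∎

**Proof of Corollary 2.** Run one phase of $\lceil8T\rceil+1$ steps with $M=N$, each device sending one hint per step. Use $u=\lceil C\Lambda(1+\sigma^2/\varepsilon)+\sqrt{\beta\sigma^2/(\alpha N\varepsilon)}\rceil$ samples per step. A step takes time $u\alpha+C\beta\Lambda(\sigma^2/(uN\varepsilon)+1/d)$. The final upload takes time $O(\beta\Lambda/N)$. ∎

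## 5 Proof of the Lower Bound

In this section a *device* means a session, and a *party* is a device or the server. We take $d$ sufficiently large, and $o(1)$ refers to $d\to\infty$. Put
$$n=\Big\lfloor\frac{d-1}{3\log_2T}\Big\rfloor>\delta d,\qquad B=N\delta d,\qquad \kappa=\frac c\Lambda,\qquad G=C\Lambda^3.$$

### 5.1 Reduction to a Normalized Statement

**Proposition 2.** *Let $J$ be a power of two with $2J\le T\le d$ and $Nk+J\le d/\Lambda^3$. There is a random $G$-smooth function $f$ on $\mathbb R^d$ with $|\nabla f|\le G$ and $f(0)-\inf f\le CJ\Lambda$ for which the following holds. Suppose a protocol with $N$ devices outputs a point with $|\nabla f|\le\kappa^2$ with probability at least $1/2$.*

*(a) With exact gradients, $B\ge n\max\{1,J/(8k)\}$.*

*(b) With added noise $\mathcal N(0,\sigma_0^2I/d)$, where $\sigma_0\ge1/d$, we have $B\ge\Lambda^{-C}dJ\min\{1,\sigma_0/\sqrt k\}$.*

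**Deduction of Theorem 1.** We may assume $N\le T/(\delta v)$. Let $J$ be the largest power of two below $c\kappa^4T/(G\Lambda)$, and set
$$F(\mathbf w)=\frac{\varepsilon G}{\kappa^4L}\,f\Big(\frac{\kappa^2L}{G\sqrt\varepsilon}\mathbf w\Big),\qquad\sigma_0=\frac{\kappa^2\sigma}{\sqrt\varepsilon}.$$
Assumptions 1 and 2 hold. The target becomes $|\nabla f|\le\kappa^2$, and the permitted variance becomes $\sigma_0^2$.

Part (a) settles the cases $v=k$ and $v=T$. If $v=\sqrt m$, then $1\le m\le k^2$, so $\sigma_0\ge1/d$ and part (b) applies. Part (b) also settles $v=m$ when $\kappa^4/G^2\le m\le1$.

In the remaining case, $p=G^2/\sigma_0^2<1/k$. Let the oracle return $\nabla f/p$ with probability $p$, and zero otherwise. With probability $9/10-o(1)$, at most $10Npk$ devices have an unerased answer, and none has more than $C\Lambda$. Fix such an erasure pattern on which the protocol succeeds with probability at least $1/2$. The server can simulate all the other devices. Part (a) now gives $10Npk\delta d\ge cnJ/\Lambda$. Since $pk=G^2m/\kappa^4$, the theorem follows. ∎

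We now prove Proposition 2. Every stationary point of $f$ will contain a random codeword, called a *tag*, for a vector $(\theta_1,\dots,\theta_J)$. Obtaining $\theta_j$ requires choosing a point $z$ near a hidden mean $\mu_j$, and this choice shifts $\theta_j$ unpredictably. Tags are then merged along a binary tree. No device can upload a tag alone. We will show that either many tags are uploaded, or a few devices must agree with others on many choices of $z$.

### 5.2 The Hard Function

Let $\rho$ be a small constant. Let $A=2^I\in[d^{C_1},2d^{C_1})$, with $C_1$ large. A quantity is *negligible* if it is at most $d^CA^{-1/2}$ with $C$ independent of $C_1$. Set $D=\lfloor cn/\Lambda\rfloor$, with $c$ small in terms of $C_1$.

Let $\Omega$ be the centered ball of radius $100A\sqrt J$. In each dimension up to $D+2$, it has a $1/A$-net of at most $2^{n/2}$ points.

**Random shifts.** Take the cubic grid of side $D^{-1/2}$ in $\mathbb R^D$. Translate it by the fractions $0,\frac1{D+1},\dots,\frac D{D+1}$ of a cell's main diagonal. Each coordinate of a point is closer than $D^{-1/2}/(2D+2)$ to a wall in at most one of these grids. So in some grid the point is at least that far from every wall.

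Normalizing product bump functions gives a smooth partition of unity $(\pi_E)$ indexed by the cells $E$ of all the grids. Its first two derivatives are at most $d^C$. Supports in the same grid are at least $d^{-C}$ apart. For $j\le J$, define
$$H_j(z)=\sum_E\pi_E(z/A)\,H_{j,E},$$
where the $H_{j,E}$ are independent and uniform in $[0,d^{20}]^2$.

For $u\in\mathbb R^2$, let $V(u)=I_2-b(u)uu^\top$, where $b$ is a smooth compactly supported cutoff equal to $1$ for $|u|\le2$. The symmetric matrix $V(u)$ always has eigenvalue $1$.

**Objects.** Draw $\mu_1,\dots,\mu_J$ independently and uniformly from the centered ball of radius $12$ in $\mathbb R^D$. Let $Z_j$ be the unit ball about $\mu_j$, and let $\mathbb D$ be the unit disc.

Each *object* $o$ has a convex domain $K_o$. Leaf $j$ of a complete binary tree has the following objects, in order:

- *rising* objects with domains $2^i(\mathbb D\times Z_j)$, for $i=-I,\dots,I$;
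- *falling* objects with domains $A\mathbb D\times2^iZ_j$, for $i=I,\dots,-I$;
- the leaf node itself, with domain $A\mathbb D$.

These have level $0$. An internal node with $2^i$ leaves is an object of level $i$. Its domain is the product of the discs $A\mathbb D$ of its leaves.

**Moves.** Each object is produced by one *move*. The input is the preceding object, except that a creation has no input and a merge has the two children. A move has a parameter set $K$ and an output map $S$. Except in a creation, its parameter $p$ lists the coordinates $p_a$ of its inputs $a$.

| Move | Output | $K$ | $S$ |
|---|---|---|---|
| create | first rising object | $\{0\}\subset\mathbb R^{2+D}$ | $p$ |
| double | next rising object | input domain | $2p$ |
| shift | first falling object | input domain | $(\theta+V(\theta/A)H_j(z),\,z)$ |
| halve | next falling object | input domain | $(\theta,z/2)$ |
| drop | leaf node | $A\mathbb D\times\{0\}$ | $\theta$ |
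| merge | internal node | product of input domains | $p$ |

The shift is a diffeomorphism. Its Jacobian is negligibly close to the identity, and its second derivative is negligible. It moves points by $O(d^{20})$. Within that distance of the boundary circle, it changes $|\theta|$ by $O(d^{40}/A)$. Hence it changes $\min\{\operatorname{dist}(p,K),1\}$ negligibly.

**Tags.** Fix a smooth even $\psi\ge0$ supported in $[-1,1]$, with $\int\psi^2=1$. Let $\Phi(p)$ be the function $u\mapsto\prod_l\psi(u_l-p_l)$. Give each object an independent $\mathbb R^n$-valued white noise $\mathcal W_o$, and define
$$\Gamma_o(p)=n^{-1/2}\int\Phi(p)\,d\mathcal W_o.$$
Then $\Gamma_o(p)\sim\mathcal N(0,I/n)$, and it depends only on the noise within $\ell_\infty$-distance $1$ of $p$.

**Lemma 2.** *With probability $1-e^{-cn}$, every $\Gamma_o$ and its first two derivatives have norm at most $C$ on $\Omega$, and*
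$$|\Gamma_o(p)-\Gamma_o(p')|\ge c\min\{1,|p-p'|\}\qquad(p,p'\in\Omega).$$

*Proof.* For a unit vector $e$, Plancherel's identity gives $\|\partial_e^i\Phi\|^2=\mathbb E\langle\xi,e\rangle^{2i}$, where $\xi$ has IID symmetric coordinates with all moments finite. This is at most $C$ for $i\le3$, and is a positive constant for $i=1$. Also $\langle\Phi(p),\Phi(p')\rangle\le e^{-c|p-p'|^2}$.

Consider the set of all $\Phi(p)$, $\Phi(p)-\Phi(p')$, $\partial_e\Phi(p)$ and $\partial_e^2\Phi(p)$. It has radius $O(1)$. By Dudley's entropy bound, its Gaussian width is $O(\sqrt{D\log A})$.

By [22, Theorem 1.4], a standard Gaussian matrix with $n$ rows, divided by $\sqrt n$, changes all norms on a bounded set by at most $C(\text{width}+u\cdot\text{radius})/\sqrt n$, with probability $1-e^{-u^2}$. This extends to our set through its finite subsets. Taking $u=c\sqrt n$ makes the error an arbitrarily small constant.

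We obtain the upper bounds and $|\partial_e\Gamma_o|\ge c$. Taylor's theorem gives the separation at small distances, and the inner-product bound gives it at larger ones. A union bound over the $O(J\Lambda)$ objects finishes the proof. ∎

If this event fails, set $f=0$.

**Clock and registers.** One coordinate $t$ is a clock. Starting at $t=0$, the moves occur consecutively in post-order. A move with output level $i$ lasts $3\cdot2^i$, so the last move ends at $t_{\rm end}=O(J\Lambda)$.

Each level has three registers $x_a\in\mathbb R^n$, which fit in $\mathbb R^d$. At level $i(a)$, write $X_a=2^{-i(a)}x_a$. An object holds a register of its level from the start of the move producing it to the end of the move consuming it. Between these moves it is *waiting*.

During the three thirds of a move, in order, $\lambda$ rises from $0$ to $1$, $\omega$ rises from $0$ to $\pi/2$, and $\nu$ rises from $0$ to $1$. Each follows a rescaled copy of a fixed smooth monotone step. Define
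$$q_o=\min_p\big\{|X_o-\Gamma_o(p)|^2+\operatorname{dist}^2(p,K_o)\big\},$$
$$q_{\rm mv}=\min_p\Big\{\sum_{a\ \rm input}|X_a-\cos\omega\,\Gamma_a(p_a)|^2+|X_{\rm out}-\sin\omega\,\Gamma_{\rm out}(Sp)|^2+g(p)\Big\}.$$
Here $g=\operatorname{dist}^2(p,K)$, except for doubling and halving, where
$$g=\cos^2\omega\,\operatorname{dist}^2(p,K)+\sin^2\omega\,\operatorname{dist}^2(Sp,SK).$$

An object of level $i$ has weight $W_o=2(t-t_o)+c_i$, where $t_o$ is the starting time of its subtree or leaf. Set $c_0=1$, and let $c_i$ be $2c_{i-1}$ plus twice the duration of a level-$i$ subtree. While $o$ holds a register, $2^i\le W_o\le C2^i\Lambda^2$. During every move, $W_{\rm out}\ge\sum_{a\ \rm input}W_a$.

With $\chi(q)=1-(1-q/\rho^2)_+^2$, set
$$\begin{aligned}f={}&-t+\kappa\sum_{\text{registers }a}2^{i(a)}\big(\sqrt{1+|X_a|^2}-1\big)+\sum_{o\ \rm waiting}W_o\chi(q_o)\\&+(1-\lambda)\sum_{a\ \rm input}W_a\chi(q_a)+\lambda W_{\rm out}\big[(1-\nu)\chi(q_{\rm mv})+\nu\chi(q_{\rm out})\big].\end{aligned}\tag{2}$$

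For $t<0$, keep only the first two terms. After $t_{\rm end}$ the root waits. During the next unit of time, raise the slope of the first term linearly from $-1$ to $1$. During the following unit, lower the slope of $W_{\rm root}$ linearly to $0$.

### 5.3 Stationary Points

**Lemma 3.** *On the event of Lemma 2, $f$ has the smoothness, gradient and gap bounds of Proposition 2. If $|\nabla f|\le\kappa^2$, then $t\ge t_{\rm end}$ and $q_{\rm root}<\rho^2$.*

*Proof.* Each $q$ minimizes an expression $|X-a(\omega,p)|^2+g(p)$. Let $p''$ denote the coordinates fixed to zero in $K$, if any. Near $K$, the map $p\mapsto(a(\omega,p),p'')$ has the derivative and separation bounds of Lemma 2, because $\max(\cos\omega,\sin\omega)\ge1/\sqrt2$.

So the points where the expression is below $9\rho^2$ lie in a ball of radius $O(\rho)$. On that ball, the Hessian of $|X-a|^2+|p''|^2$ is at least $(c-C\rho)I$, and the rest of $g$ is convex. Wherever $q<4\rho^2$, the minimizer is therefore unique and locally $C$-Lipschitz in $(\omega,X)$, and $\nabla_Xq=2(X-a)$.

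The optimality condition gives $|\nabla_pg|\le C|X-a|$. Since $g\le C|\nabla_pg|^2$ and $|\partial_\omega g|\le Cg$, we get
$$q\le C|\nabla_Xq|^2,\qquad|\partial_\omega q|\le C|\nabla_Xq|.\tag{3}$$
Thus each $\chi(q)$ has a bounded, $C$-Lipschitz gradient in $(\omega,X)$. The coefficients in (2) join smoothly between moves, and only $O(\Lambda)$ terms are present at once. The three bounds follow.

At the ends of a rotation,
$$q_{\rm mv}=\sum_{a\ \rm input}q_a+|X_{\rm out}|^2\quad(\omega=0),\qquad q_{\rm mv}=q_{\rm out}+\sum_{a\ \rm input}|X_a|^2\quad(\omega=\tfrac\pi2).\tag{4}$$
These identities are exact, except at the end of a creation or shift and at the start of a drop. In those cases, the two sides composed with $\chi$ differ negligibly, uniformly in $X$. Both are $C$-smooth, so their gradients also differ negligibly. We may therefore use (4) as if it were exact.

Suppose $|\nabla f|\le\kappa^2$ and $0\le t<t_{\rm end}$. On any one register, the gradients of the $\chi$-terms are nonnegative multiples of a single vector. The second term of (2) contributes at most $\kappa$ there. So every $\chi$-term has $x$-gradient $O(\kappa)$.

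By (3), $|\nabla_X\chi(q)|^2\ge c\chi(q)(1-\chi(q))$. Hence, if a term's coefficient is at least half its weight, its $\chi(q)$ is within $C\kappa^2$ of $0$ or $1$. Call such a value *decided*.

Now split $\partial_tf+1$ into contributions from the waiting objects and the current move.

- A waiting object contributes $2\chi(q_o)$, and $\chi(q_o)$ is decided.
- In the middle third, $\chi(q_{\rm mv})$ is decided. By (3) and $\omega'\le C2^{-i}$, the move contributes $2\chi(q_{\rm mv})+O(\kappa)$.
- In the last third, all gradients on an input register are nonnegative multiples of $X_a$. This forces $|X_a|\le C\kappa$. Thus $\chi(q_{\rm mv})$ and $\chi(q_{\rm out})$ differ by $O(\kappa^2)$, and one is decided. The move contributes $2\chi(q_{\rm out})+O(\kappa^2\Lambda^2)$.
- In the first third, similarly $|X_{\rm out}|\le C\kappa$. Write $\chi_a=\chi(q_a)$. The move contributes
$$\lambda'\Big(W_{\rm out}\chi_{\rm mv}-\sum_aW_a\chi_a\Big)+2(1-\lambda)\sum_a\chi_a+2\lambda\chi_{\rm mv}.$$
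Monotonicity and concavity give $\max_a\chi_a\le\chi_{\rm mv}\le\sum_a\chi_a+C\kappa^2$, so the bracket is nonnegative. Either $\chi_{\rm mv}$ or every $\chi_a$ is decided. Hence either all are $O(\kappa^2)$, or both $\chi_{\rm mv}$ and $\sum_a\chi_a$ exceed $1-C\kappa^2$.

Every contribution is thus either at least $3/2$ or small. The small ones total $O(\kappa+\kappa^2\Lambda^2)\le1/4$ in absolute value. Therefore $|\partial_tf|\ge1/4$, a contradiction.

For $t<0$, $\partial_tf=-1$. For $t\ge t_{\rm end}$ and $q_{\rm root}\ge\rho^2$, $\partial_tf\ge1$. ∎

### 5.4 What a Query Can Learn

Fix the protocol's randomness, and treat the server's output as a final query. If a device makes its $u$-th query in turn $i$, give that query the *stamp* $(i-1)k+u$. The server gets a later stamp. Stamps increase with time and are at most $d^2$.

A query *displays* each waiting object, with $y_o=X_o$. If $\omega\le\pi/4$, it also displays the inputs, with $y_a=X_a/\cos\omega$. Otherwise it displays the output, with $y_{\rm out}=X_{\rm out}/\sin\omega$.

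Fix an ordered $\rho$-net in each $K_o$, and a sufficiently large constant $C_2$ independent of $\rho$.

- A query *shows* a displayed object $o$ at $p$ if $p$ is the first net point with $|y_o-\Gamma_o(p)|\le C_2\rho$.
- If $\omega\le\pi/4$ and all inputs are shown, at $p$, it *opens* the output at $Sp$. For a creation, take $p=0$.
- If the output is shown at $p$, it opens the inputs at $S^{-1}p$. For a drop, use $(p,0)$.
- It *touches* every position that it shows or opens.
- If a shift opens a position with coordinate $z$, the query *reads* the cells $E$ of that leaf for which $A\operatorname{supp}\pi_E$ is within distance $1$ of $z$.

A query reads at most one cell per grid, and each such cell has its center within distance $3$ of $\mu_j$.

If a term has $q<\rho^2$, its displayed objects are shown within $O(\rho)$ of its minimizer. Hence the gradient is determined by $\mu$, the touches, the tags within distance $1$ of the touches, and the values of the cells read.

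Let $\mathcal C$ be a set of parties. A *$\mathcal C$-jump* occurs when a member shows $o$ at stamp $\ell$, at $\ell_\infty$-distance more than $3\ell$ from every earlier touch of $o$ by a member. It is *personal* if $\mathcal C$ consists of that party alone.

**Lemma 4.** *With probability $1-o(1)$, every $\mathcal C$ makes at most $B_{\mathcal C}/n$ $\mathcal C$-jumps, where $B_{\mathcal C}$ is the total upload budget outside $\mathcal C$.*

*Proof.* Fix everything except the white noises. Guess the outsiders' bits. Also guess the stamps, objects and positions of the first $h=\lfloor B_{\mathcal C}/n\rfloor+1$ jumps. There are at most $2^{B_{\mathcal C}+nh}$ guesses.

Simulate $\mathcal C$ from a guess, exposing the white noise in unit cubes. At stamp $\ell$, all previously exposed cubes lie within distance $3\ell-1$ of earlier touches. So the tag at a guessed jump position is a fresh $\mathcal N(0,I/n)$ vector. It lies within $C_2\rho$ of the displayed vector with probability at most $(\sqrt e\,C_2\rho)^n\le2^{-4n}$. Simultaneous jumps use independent objects. Abort if a guessed position fails this test or is too close to an earlier touch.

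Next expose the cubes meeting the $(3\ell+1)$-neighborhoods of earlier touches. This identifies all shown positions that are not jumps. Do the same around the new touches, which determines the gradient. Use an arbitrary convention if these rules are undefined.

On the event of Lemma 2, a correct guess reproduces the real run through its $h$-th jump. A union bound over guesses and sets $\mathcal C$ gives probability at most $2^{N+1-2n}$. ∎

In particular, the set of all parties makes no jump. Since $\delta d<n$, this remains true after removing any one device.

### 5.5 Meeting Requires a Common Cell

The *$j$-objects* are the falling objects of leaf $j$ and the nodes containing leaf $j$. Each has a coordinate $\theta_j\in\mathbb R^2$. Two parties have *$j$-met* once they have touched $j$-objects at positions whose $\theta_j$-coordinates are within $\ell_\infty$-distance $10d^2$.

A device is *active* at $j$ if it ever reads a cell of leaf $j$. It is *matched* at $j$ if it reads such a cell that another party also reads.

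**Lemma 5.** *If a device has $j$-met another party by stamp $\ell$, then it is active at $j$, or it has made a personal jump on a $j$-object by stamp $\ell$. In case (b), with probability $1-o(1)$, this holds for all devices and leaves with "matched" in place of "active".*

*Proof.* The first query of a device that touches a $j$-object either makes a personal jump or opens the output of the shift. This proves the first claim.

For the second, fix a device $i$ and a leaf $j$. Divide the parties into two sides, $\{i\}$ and the rest. On the event of Lemma 4, the rest never jumps. A failure of the claim then means that the sides meet, although neither has jumped on a $j$-object and they have read no common cell of leaf $j$. We bound the probability of this event by $O(d^{-6})$. A union bound over the $NJ\le d^2$ pairs finishes the proof.

*Step 1: separate the sides.* A *copy* consists of the white noises of the $j$-objects and the values $H_{j,E}$. Simulate each side on the $j$-objects as in Lemma 4, with no jumps allowed. Stop at the first meeting, or just before both sides would have read the same cell of leaf $j$.

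Until then, each side exposes noise only within distance $3d^2+2$ of its own touches. The two sides therefore use disjoint parts of the copy. The probability of stopping at a meeting is unchanged if we give them independent copies.

In the *split run*, each side queries the full function built from its own independent copy. The proof of Lemma 4 applies to the $j$-objects of either side with no guessed bits, because the other side can be simulated. So, except with probability $e^{-cn}$, neither side jumps on a $j$-object, and the split run agrees with the simulation. It remains to bound the probability of a meeting in the split run.

*Step 2: add an offset.* Let $(\Gamma,H)$ be device $i$'s copy. Draw $s$ uniformly from $[0,d^{10}]^2$, and add it to all of this copy's values $H_{j,E}$. The device reads at most $d^2$ values. Coupling them as they are read shows that the meeting probability changes by $O(d^2d^{10}/d^{20})=O(d^{-8})$.

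*Step 3: the offset is hidden.* Let $\tau$ replace $\theta_j$ by $\theta_j+V(\theta_j/A)s$ and fix the other coordinates. The operator
$$(U\varphi)(u)=\varphi(\tau^{-1}u)\,|\det D\tau^{-1}(u)|^{1/2}$$
is unitary on $L^2$. For each $j$-object, define $\Gamma'_o(p)=n^{-1/2}\int U\Phi(p)\,d\mathcal W_o$. Given $s$, these fields have the original law, so they are independent of $s$.

The map $\tau$ acts on two coordinates and has Jacobian $I+O(d^{10}/A)$. Hence $\|U\Phi(p)-\Phi(\tau p)\|=O(d^{10}/A)$. Apply a Gaussian tail bound on a $1/A$-net, and Lemma 2 between net points. With probability $1-e^{-cn}$, the difference $\Gamma'_o(p)-\Gamma_o(\tau p)$ is negligible throughout $\Omega/2$.

Like the shift, $\tau$ changes truncated distances to the domains negligibly. It commutes with halving, dropping and merging. The shift built from $H+s$ differs by $O(d^{30}/A)$ from $\tau$ composed with the shift built from $H$.

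Changing variables in each $q$ now shows that the functions built from $(\Gamma,H+s)$ and $(\Gamma',H)$ differ uniformly by at most $d^C/A$. Both are $G$-smooth, so their gradients differ negligibly. Since $\sigma_0\ge1/d$, we can couple the two runs to have identical oracle answers, except with negligible probability.

The run using $(\Gamma',H)$ is independent of $s$. From it, form a list of positions as follows.

- Whenever device $i$ displays a $j$-object, list one $p\in\Omega$ with $|y_o-\Gamma'_o(p)|\le2C_2\rho$, if one exists.
- Whenever it shows the input of the $j$-th shift at $p$, list $Sp$.

By Lemma 2, every $\theta_j$ that device $i$ touches in the coupled run is within $O(1)$ of $\tau\theta$, for some listed coordinate $\theta$.

The list and the other side's touches each have at most $d$ entries. For a fixed $\theta$, project $\tau\theta$ onto a unit eigenvector of $V(\theta/A)$ with eigenvalue $1$. This projection has density $O(d^{-10})$. The meeting probability is therefore $O(d^2\cdot d^2\cdot d^{-10})$, as required. ∎

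### 5.6 Few Devices Serve Many Leaves

Say that a device *serves* $j$ if it is active at $j$ in case (a), or matched at $j$ in case (b). Put $h=\lfloor B/n\rfloor$.

**Lemma 6.** *On the events of Lemmas 2, 4 and 5, a successful run has $h\ge1$, and some set of at most $4h$ devices serves at least $J/2$ leaves.*

*Proof.* By Lemma 3, the server shows the root. This is a personal jump, so Lemma 4 gives $h\ge1$.

Consider any personal jump, on an object $o$ at stamp $\ell$. By Lemma 4, another device touched $o$ earlier within distance $3\ell$. Removing that device and applying Lemma 4 again gives a second such device. These two devices had already $j$-met, for every $j$ such that $o$ is a $j$-object. Call either one a *witness*.

Scan the personal jumps in time order, with all leaves initially unmarked. Suppose the object of a jump is a $j$-object for at least $J/(4h)$ unmarked leaves $j$. Then mark those leaves, and add a witness to $\mathcal C$. At the end, $|\mathcal C|\le4h$. After the server's jump, fewer than $J/(4h)$ leaves are unmarked.

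Let $j$ be marked but not served by $\mathcal C$. By Lemma 5, its witness made a personal jump on a $j$-object before $j$ was marked. Charge $j$ to the first personal jump on a $j$-object by any member of $\mathcal C$.

That jump is a $\mathcal C$-jump. Otherwise it is near an earlier touch by a different member. This member has then $j$-met the jumping party, so by Lemma 5 it made a still earlier personal jump on a $j$-object. This contradicts the choice of the first one.

When the charged jump was scanned, $j$ remained unmarked. So fewer than $J/(4h)$ leaves are charged to that jump. There are at most $h$ $\mathcal C$-jumps. The number of unserved leaves is therefore at most $(h+1)J/(4h)\le J/2$. ∎

A query reads cells of only one leaf. Hence $4hk\ge J/2$, which proves Proposition 2(a).

### 5.7 The Cost of Agreement

**Lemma 7.** *In case (b), let $h\ge1$ and*
$$\eta=\min\Big\{1,\ \frac{cDJ\sigma_0^2}{G^2hkd}\Big\}.$$
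*Condition on any tags satisfying Lemma 2 and on the values $H_{j,E}$. The probability that some set of at most $4h$ devices serves at least $J/2$ leaves is at most $2^{B+n+1}e^{-\eta DJ/64}$.*

*Proof. Step 1: dependence on the hidden means.* The gradient at a point $x$ depends on at most one mean, the mean $\mu_j$ of the leaf in progress. We construct a *reading* $\gamma(x,\mu_j)$, consisting of at most two numbers in $[0,d^C]$, such that
$$|\nabla f(x;\mu)-\nabla f(x;\mu')|\le CG\,\xi,\qquad\xi=|\mu_j-\mu_j'|+|\gamma(x,\mu_j)-\gamma(x,\mu_j')|.\tag{5}$$
We may assume that $\xi$ is below a small constant.

At most two terms depend on $\mu_j$, each through a penalty $(|z-R\mu_j|-R)_+^2$. Such a term is saturated unless some $p_0=(\theta_0,z_0)\in\Omega/4$ has $|X-a(\omega,p_0)|\le2\rho$. Choose this point independently of $\mu$, and let the term's reading be $\gamma=|z_0-R\mu_j|$.

Suppose $q<\rho^2$ for one of the two means, say $\mu_j$. Then $\gamma\le R+1$. On the unit ball about $z_0$, the two penalties and their gradients differ by $O(\xi)$:

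- If $R\le10$, the ball defining the penalty has moved by at most $10\xi$.
- If $\gamma\le R-2$, both penalties vanish.
- Otherwise both centers are at distance at least $R/2$. The radial unit vectors then differ by at most $4|\mu_j-\mu'_j|$. Integrating from $z_0$, the distances to the two centers differ by $O(\xi)$.

By the strong convexity in Lemma 3, the two minimizers differ by $O(\xi)$. This proves (5).

*Step 2: remove the communication.* For each served leaf, choose a member and another party that read a common cell. Keep each member independently with probability $1/2$. By averaging, we obtain a set $\mathcal C$ of at most $4h$ devices and a set $\mathcal J$ of at least $J/8$ leaves. Each leaf in $\mathcal J$ has a cell read both inside and outside $\mathcal C$.

A *record* lists the following:

- the transcript, $\mathcal C$ and $\mathcal J$;
- the readings of all queries of $\mathcal C$, rounded to precision $d^{-5}$;
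- for each $j\in\mathcal J$, the indices of the two queries and the grid of their common cell.

There are at most $2^{B+C(Nk+J)\Lambda}\le2^{B+n}$ records. A query point and a grid identify the cell without reference to $\mu$, since the displayed vector determines $z$ within $O(\rho)$.

Fix a record, and feed its transcript to all parties. Given $\mu$, the runs inside and outside $\mathcal C$ are now independent. For a tuple of cells $\mathbf E=(E_j)_{j\in\mathcal J}$, let $P_\mu(\mathbf E)$ be the probability that $\mathcal C$ produces the recorded readings and identifies $\mathbf E$.

By independence, the record occurs with probability at most $\mathbb E_\mu M(\mu)$. Here $M(\mu)$ is the maximum of $P_\mu(\mathbf E)$ over tuples whose centers $e_j$ satisfy $|e_j-\mu_j|\le3$.

*Step 3: dilate the means.* For any $\mu'$, define an auxiliary run of $\mathcal C$. At each query, consider the means in the ball of radius $12$ that give the recorded reading. Answer using one whose distance to $\mu'_j$ is within $d^{-5}$ of the infimum. If none exists, use gradient zero. Add the usual Gaussian noise. Let $\tilde P_{\mu'}(\mathbf E)$ be the probability of identifying $\mathbf E$, so that $\sum_{\mathbf E}\tilde P_{\mu'}(\mathbf E)\le1$.

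Given $\mu$ and a maximizing tuple $\mathbf E$, set $\mu'_j=\mu_j+\eta(\mu_j-e_j)$ for $j\in\mathcal J$. Leave the other means unchanged. Along any run on which $\mu$ gives the recorded readings, (5) shows that the real and auxiliary gradients differ by at most $CG(\eta+d^{-5})$.

For one Gaussian answer with mean difference $u$, the likelihood ratio has second moment $\exp(d|u|^2/\sigma_0^2)$. The set $\mathcal C$ makes at most $\min\{4hk,d\}$ queries. Iterating this identity on the runs with the recorded readings, and applying Cauchy–Schwarz, gives
$$P_\mu(\mathbf E)^2\le e^Y\tilde P_{\mu'}(\mathbf E),\qquad Y=1+\frac{ChkdG^2\eta^2}{\sigma_0^2}\le1+\frac{\eta DJ}{64}.$$

Partition the space of means by the maximizing tuple. On each part, $\mu\mapsto\mu'$ is injective with Jacobian $(1+\eta)^{D|\mathcal J|}$. The dilated means lie in the ball of radius $12+3\eta$. Changing variables and summing over $\mathbf E$ gives
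$$\mathbb EM(\mu)^2\le e^Y\Big(\frac{1+\eta/4}{1+\eta}\Big)^{D|\mathcal J|}\le e^{Y-3\eta DJ/64}.$$
Thus $\mathbb EM(\mu)\le2e^{-\eta DJ/64}$. Summing over records proves the lemma. ∎

**Proof of Proposition 2(b).** By Lemma 6, $B\ge n$ and the event of Lemma 7 has probability at least $1/2-o(1)$. Hence $B\ge c\eta DJ$.

If $\eta=1$, then $B\ge cDJ$. Otherwise, since $h\le B/n$,
$$B^2\ge\frac{c\,nD^2J^2\sigma_0^2}{G^2kd}.$$
Both $n$ and $D$ are at least $d\Lambda^{-C}$. This proves Proposition 2 and completes the proof of Theorem 1. ∎

## 6 Conclusion

We determined, up to polylogarithmic factors, the joint value of local updating and compression for smooth nonconvex learning with IID data in the high-dimensional range (1). Once a device can estimate a gradient accurately by itself, further noisy local updates are worth their square root, until they saturate. The loss comes from the need for devices to agree on a model before they split its upload.

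The lower bound also applies to every non-IID class that contains the IID instances. Three questions remain open here: the optimal parallel running time, the optimal use of unequal query budgets, and whether the hints can be encoded and decoded in polynomial time.

## References

1. J. Song, J. Luo, R. Lu, S. Xie, B. Chen, Z. Wang. A joint approach to local updating and gradient compression for efficient asynchronous federated learning. arXiv:2407.05125.
2. A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD: Distributed asynchronous SGD with optimal time complexity under arbitrary computation and communication heterogeneity. arXiv:2402.04785.
3. A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
4. X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665.
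5. S. Stich. Local SGD converges fast and communicates little. arXiv:1805.09767.
6. D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. arXiv:1610.02132.
7. L. Condat, A. Maranjyan, P. Richtárik. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400.
8. H. Anada, Y. Ou, S. Takamaeda-Yamazaki. TALLOP: Joint optimization of local training and communication compression for time-constrained federated learning. arXiv:2610.22996.
9. G. Begunov, A. Tyurin. Scalable distributed stochastic optimization via bidirectional compression: Beyond pessimistic limits. arXiv:2605.07795.
10. M. Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703.
11. J. Acharya, C. Canonne, Y. Liu, Z. Sun, H. Tyagi. Distributed estimation with multiple samples per user: Sharp rates and phase transition. NeurIPS, 2021.
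12. D. Yuan, T. Guo, Z. Huang. Distributed nonparametric estimation: From sparse to dense samples per terminal. arXiv:2501.07879.
13. P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: Efficient distributed mean estimation with side information. arXiv:2011.12160.
14. P. Davies et al. New bounds for distributed mean estimation and variance reduction. ICLR, 2021.
15. C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.
16. M. Braverman, A. Rao. Information equals amortized communication. FOCS, 2011.
17. M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. J. Complexity, 1989.
18. Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
19. P. Valiant. Incrementally verifiable computation or proofs of knowledge imply time/space efficiency. TCC, 2008.
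20. V. Shoup. Lower bounds for discrete logarithms and related problems. EUROCRYPT, 1997.
21. V. Guruswami, J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. CCC, 2016.
22. C. Liaw, A. Mehrabian, Y. Plan, R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. arXiv:1603.00897.
23. S. Minsker. Geometric median and robust estimation in Banach spaces. Bernoulli, 2015.
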